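# A Short Proof of the Error Bounds for Sparse Covariance Estimation Under Huber Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof that the ℓ¹-penalized Huber estimator of a $d\times d$ covariance matrix with $s$ nonzero entries has Frobenius error $O(\sqrt{s\log d/n})$ and entrywise ℓ¹ error $O(s\sqrt{\log d/n})$. The hypotheses are bounded fourth moments and $n\gtrsim\log d$ samples. One Chernoff bound controls the derivative of the loss at two fixed points per entry. The derivative is monotone, which bounds the error of that entry. It is also 1-Lipschitz, which forces zero entries to be estimated by zero. Summing over the support proves the theorem.**

Keywords: Sparse covariance, Huber loss, heavy tails, fourth moment, shrinkage.

## I. Introduction

Many multivariate procedures, such as principal component analysis and portfolio selection, take an estimated covariance matrix as input. When the data have heavy tails, a few extreme observations can dominate the sample covariance. Catoni [1] showed that a suitable M-estimator of a mean has sub-Gaussian deviations as soon as the variance is finite. Fan, Li and Wang [2, Theorem 5] proved the same for the Huber loss. Applied to products of coordinates, this gives max-norm bounds for covariance estimation under a fourth moment condition [2][3][4].

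In high dimensions, small errors in $d^2$ entries can still add up to a large total error, so one also exploits sparsity. A standard method thresholds a pilot estimator, which may be the sample covariance [5][6] or a robust substitute [3]. Its analysis goes entry by entry. If the pilot is accurate to within $\lambda$, soft thresholding at level $\lambda$ shrinks each true entry toward zero by at most $2\lambda$; see [7] and [8, Section 6.5].

The manuscript [9] instead adds an ℓ¹ penalty to the Huber loss. The result is not a soft-thresholded Huber estimator (Section II gives an example), so the thresholding analysis does not apply as it stands. The main result [9, Theorem 7] establishes the two rates in the abstract. Its proof, the only earlier one we know, has four parts:

1. a max-norm bound by Catoni's method;
2. local strong convexity of the loss, by Chebyshev's and Hoeffding's inequalities;
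3. a bound on the gradient at the true covariance, by Bernstein's inequality and a bias estimate;
4. a cone condition and a subgradient argument that combine the first three.

In this paper we prove the same theorem using only a shortened form of the first part. The exponential moment bound, and the trapping of an estimator between two deterministic points, are due to Catoni [1, Section 2]. Their Huber versions appear in [2] and [9]. Prescribing the two points, rather than solving quadratic equations for them, is also known; see for instance [10, Theorem 1]. Our contribution is an observation about the penalized problem. If the points are placed at distance $2\lambda$ from the true entry, the event that traps the estimator already implies the shrinkage property of soft thresholding. Parts 2–4 are then unnecessary, and no other probability estimate replaces them. The proof invokes none of the cited results.

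*Notations.* For a matrix $\mathbf A$, we write $\|\mathbf A\|_F^2=\sum_{k,l}A_{kl}^2$, $\|\mathbf A\|_1=\sum_{k,l}|A_{kl}|$ and $\|\mathbf A\|_{1,\mathrm{off}}=\sum_{k\ne l}|A_{kl}|$. The indices $k,l$ range over $\{1,\dots,d\}$, and $d\ge2$.

## II. Problem Formulation

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be i.i.d., and let $\alpha,\lambda>0$. The Huber loss $\rho_\alpha(x)$ equals $x^2/2$ for $|x|\le\alpha$ and $\alpha|x|-\alpha^2/2$ otherwise. The estimator of [9] is any

$$\widehat{\boldsymbol\Sigma}\in\arg\min_{\boldsymbol\Sigma\in\mathbb R^{d\times d}}\left\{\sum_{k,l}\frac1n\sum_{i=1}^n\rho_\alpha(\Sigma_{kl}-x_{ik}x_{il})+\lambda\|\boldsymbol\Sigma\|_{1,\mathrm{off}}\right\}.\tag{1}$$

A solution exists because the objective is continuous and coercive. We do not assume that it is unique.

The derivative of the loss with respect to the $(k,l)$ entry is

$$\Psi_{kl}(\theta):=\frac1n\sum_{i=1}^n\rho_\alpha'(\theta-x_{ik}x_{il}),\qquad \rho'_\alpha(x)=\max\{-\alpha,\min\{x,\alpha\}\}.$$

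Like $\rho_\alpha'$, it is nondecreasing and 1-Lipschitz:

$$0\le\Psi_{kl}(\theta')-\Psi_{kl}(\theta)\le\theta'-\theta\qquad\text{for }\theta\le\theta'.\tag{2}$$

Its slope can be less than 1, which is why (1) differs from soft thresholding. For example, take $k\neq l$, $\alpha=1$, $\lambda<1$ and three products $x_{ik}x_{il}$ equal to $1,1,10$. Then $\Psi_{kl}(\theta)=2\theta/3-1$ on $[0,2]$, and the penalty moves the estimate from $3/2$ to $3/2-3\lambda/2$.

## III. Theoretical Results

Write $\boldsymbol\Sigma^*$ for the covariance matrix of $\mathbf x_i$, and $s$ for the number of its nonzero entries, including those on the diagonal. We work under the assumption of [9].

**Assumption 1.** *There is $\sigma>0$ such that $\mathbb E[x_{ik}]=0$ and $\mathbb E[x_{ik}^4]\le\sigma^2$ for every $k$.*

**Remark 2.** The product $x_{ik}x_{il}$ has mean $\Sigma^*_{kl}$. Throughout, $K>0$ is any number such that $\operatorname{Var}(x_{ik}x_{il})\le K$ for all $k,l$. It may depend on $d$. By the Cauchy–Schwarz inequality, $K=\sigma^2$ is one valid choice.

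The proof rests on the single event

$$\mathcal E:=\left\{\Psi_{kl}(\Sigma^*_{kl}-2\lambda)<-\lambda\ \text{ and }\ \Psi_{kl}(\Sigma^*_{kl}+2\lambda)>\lambda\ \text{ for all }k,l\right\}.$$

**Lemma 3.** *Under Assumption 1, if $\lambda\le\alpha/8$, then*

$$\Pr(\mathcal E^c)\le2d^2\exp\left(\frac{nK}{\alpha^2}-\frac{n\lambda}{2\alpha}\right).$$

*Proof:* For every real $u$,

$$e^{\rho_1'(u)}\le1+u+u^2.\tag{3}$$

For $|u|\le1$ this is the usual bound $e^u\le1+u+u^2$. For $u>1$ the right side exceeds $3>e$, and for $u<-1$ it exceeds $1>e^{-1}$.

Fix $k,l$ and a sign $\varepsilon\in\{-1,1\}$, and put $u_i=\{\varepsilon(x_{ik}x_{il}-\Sigma^*_{kl})-2\lambda\}/\alpha$. Since $\lambda\le\alpha/8$,

$$\mathbb E[u_i+u_i^2]\le-\frac{2\lambda}{\alpha}+\frac{K+4\lambda^2}{\alpha^2}\le\frac K{\alpha^2}-\frac{3\lambda}{2\alpha}.$$

The function $\rho'_\alpha(x)=\alpha\rho'_1(x/\alpha)$ is odd, so $\varepsilon\Psi_{kl}(\Sigma^*_{kl}+2\varepsilon\lambda)=-(\alpha/n)\sum_i\rho_1'(u_i)$. By Markov's inequality, independence, (3) and $1+x\le e^x$,

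$$\begin{aligned}
\Pr\left(\varepsilon\Psi_{kl}(\Sigma^*_{kl}+2\varepsilon\lambda)\le\lambda\right)
&=\Pr\left(e^{\sum_i\rho_1'(u_i)}\ge e^{-n\lambda/\alpha}\right)\\
&\le e^{n\lambda/\alpha}\prod_{i=1}^n\left(1+\mathbb E[u_i+u_i^2]\right)\\
&\le\exp\left(\frac{nK}{\alpha^2}-\frac{n\lambda}{2\alpha}\right).
\end{aligned}$$

Now sum over the $2d^2$ choices of $(k,l,\varepsilon)$. ■

The next statement is deterministic. Its two conclusions come from the two inequalities in (2).

**Proposition 4.** *On $\mathcal E$, every solution of (1) has the following properties:*

*(i) $|\widehat\Sigma_{kl}-\Sigma^*_{kl}|<2\lambda$ for all $k,l$;*

*(ii) $\widehat\Sigma_{kl}$ lies in the closed interval between $0$ and $\Sigma^*_{kl}$ for all $k\ne l$.*

*Proof:* Fix $k,l$ and abbreviate $\Psi=\Psi_{kl}$, $\widehat\theta=\widehat\Sigma_{kl}$ and $\theta^*=\Sigma^*_{kl}$. Optimality in the $(k,l)$ coordinate gives $|\Psi(\widehat\theta)|\le\lambda$. Hence, on $\mathcal E$,

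$$\Psi(\theta^*-2\lambda)<\Psi(\widehat\theta)<\Psi(\theta^*+2\lambda),$$

and (i) follows because $\Psi$ is nondecreasing.

Now let $k\ne l$. If $\widehat\theta>0$, optimality gives $\Psi(\widehat\theta)=-\lambda$. By the definition of $\mathcal E$, then (i) and (2),

$$2\lambda<\Psi(\theta^*+2\lambda)-\Psi(\widehat\theta)\le\theta^*+2\lambda-\widehat\theta,$$

so $0<\widehat\theta<\theta^*$. If $\widehat\theta<0$, then $\Psi(\widehat\theta)=\lambda$, and in the same way

$$2\lambda<\Psi(\widehat\theta)-\Psi(\theta^*-2\lambda)\le\widehat\theta-\theta^*+2\lambda,$$

so $\theta^*<\widehat\theta<0$. If $\widehat\theta=0$, (ii) is immediate. ■

We can now prove [9, Theorem 7], with explicit constants.

**Theorem 5.** *Let Assumption 1 hold, and choose*

$$\alpha=a\sqrt{\frac{Kn}{\log d}},\qquad\lambda=b\sqrt{\frac{K\log d}{n}},\qquad\text{where }a>0\text{ and }b\ge6a+\frac2a.$$

*If $n\ge(8b/a)\log d$, then with probability at least $1-2/d$, every solution of (1) satisfies both*

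$$\left\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\right\|_F\le2b\sqrt{\frac{Ks\log d}{n}}\quad\textit{and}\quad\left\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\right\|_1\le2bs\sqrt{\frac{K\log d}{n}}.$$

*Proof:* We have $\lambda/\alpha=b\log d/(an)\le1/8$ and

$$\frac{nK}{\alpha^2}-\frac{n\lambda}{2\alpha}=\left(\frac1{a^2}-\frac b{2a}\right)\log d\le-3\log d.$$

Lemma 3 therefore gives $\Pr(\mathcal E)\ge1-2/d$.

On $\mathcal E$, suppose that $\Sigma^*_{kl}=0$. If $k\ne l$, then $\widehat\Sigma_{kl}=0$ by Proposition 4(ii). If $k=l$, then almost surely $x_{ik}=0$ for all $i$, so $\widehat\Sigma_{kk}$ minimizes $\rho_\alpha$ and is also $0$. Thus $\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*$ has at most $s$ nonzero entries. By Proposition 4(i), each has absolute value at most $2\lambda$. The two norms are therefore at most $2\lambda\sqrt s$ and $2\lambda s$. ■

**Remark 6 (comparison with [9]).** The hypotheses in [9] are written as $\alpha\asymp\sqrt{Kn/\log d}$, $\lambda\asymp\sqrt{K\log d/n}$ and $n\gtrsim\log d$. The constant in $\lambda$ must be large enough there too. That proof needs $\lambda/2$ to dominate the gradient bound of [9, Proposition 6], which in our notation means $b\ge2\sqrt6+12a+2/a$. Theorem 5 covers every such pair $(a,b)$. It also improves the bounds $3\lambda\sqrt s$ and $12\lambda s$ of [9] to $2\lambda\sqrt s$ and $2\lambda s$. The rate is called minimax optimal in [9], but the theorem there asserts only the two upper bounds, as does ours.

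## IV. Conclusion

The error bounds for the ℓ¹-penalized Huber covariance estimator follow from one tail estimate and the two inequalities in (2). The argument also gives more than the original theorem. With the same probability, the estimator has no false nonzero entries, it detects every entry with $|\Sigma^*_{kl}|\ge2\lambda$ with the correct sign, and each off-diagonal error is at most $\min\{|\Sigma^*_{kl}|,2\lambda\}$.
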